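# On the effect of curvature on the convergence of the DFP and BFGS algorithms in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell proved that, in the Euclidean plane, the DFP algorithm with monotonic exact line searches finds arbitrarily small gradients of any twice continuously differentiable function with bounded level sets. We ask whether this is due to the dimension alone or also to flatness. The algorithm is run on a complete Riemannian surface, using geodesics and parallel transport, for a $C^1$ function whose initial level set is compact. The conclusion is shown to hold if the curvature is nonnegative and the step-lengths are bounded. It also holds if the curvature is at least $-1$ and the level set contains no geodesic arc longer than $\log(1+\sqrt2)$. On the hyperbolic plane, however, it fails for a $C^\infty$ function with compact convex level sets and an open set of starting data. For functions with convex level sets on that plane, the critical diameter of the initial level set is exactly $2\operatorname{arccosh}\frac12(3+\sqrt5)=3.2338\ldots$

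**Key-words:** Convergence theory, Gauss curvature, Riemannian optimization, Variable metric algorithms.

## 1. Introduction

Powell (2000) proved that the DFP algorithm needs no convexity when there are two variables. If the objective function is twice continuously differentiable with bounded level sets, and every line search stops at the first local minimum, then the gradients are not bounded away from zero. The known counter-examples give up at least one of these conditions. Powell (1984) and Dai (2002) allow other line searches, Mascarenhas (2004, 2014) and Dai (2013) use more variables, and Diao (2026) has unbounded level sets.

Powell attributes his theorem to the dimension, which confines the path of the iterates to one side of its limit. His proof, however, also uses the geometry of straight lines. These two ingredients are separated if the plane is replaced by a curved surface, so we ask whether the theorem survives this change. We find that positive curvature is harmless, while negative curvature destroys the theorem beyond a definite length scale.

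Let $M$ be a complete smooth Riemannian surface with Gauss curvature $K$. Let the objective function $F$ and the starting point $p_1$ satisfy
$$F\in C^1(M),\qquad \mathcal S=\{p:F(p)\le F(p_1)\}\ \text{ is compact}. \tag{1.1}$$
Writing $g_k=\nabla F(p_k)$, we study the following method, whose Riemannian form goes back to Gabay (1982).

**Step 0:** Choose $p_1$, a symmetric positive definite operator $B_1$ on $T_{p_1}M$, and $\varepsilon>0$. Put $k=1$.

**Step 1:** Stop if $\|g_k\|\le\varepsilon$.

**Step 2:** Let $d_k$ be the unit vector in the direction of $-B_k^{-1}g_k$.

**Step 3:** Choose $\alpha_k>0$ so that $F(\exp_{p_k}\alpha d_k)$ is nonincreasing for $0\le\alpha\le\alpha_k$ and has zero derivative at $\alpha_k$. Put $p_{k+1}=\exp_{p_k}\alpha_kd_k$.

**Step 4:** Let $P_k$ be parallel transport along this step, and put $v_k=g_{k+1}-P_kg_k$. Obtain $B_{k+1}$ by applying the DFP or BFGS formula to $P_kB_kP_k^{-1}$, with step $\alpha_kP_kd_k$ and change of gradient $v_k$. Increase $k$ by one and return to Step 1.

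Step 3 admits the first local minimum. We assume throughout that it can be carried out, which is true on the round sphere and whenever $\mathcal S$ contains no infinite geodesic. As in the plane, $B_{k+1}$ is positive definite, and the quasi-Newton equation gives
$$\langle g_{k+1},P_kd_k\rangle=0,\qquad \langle d_{k+1},v_k\rangle=0,\qquad \langle d_{k+1},g_{k+1}\rangle<0. \tag{1.2}$$
Since $\langle v_k,P_kd_k\rangle=-\langle g_k,d_k\rangle>0$, these conditions determine $d_{k+1}$. Nothing else about the update will be used. Our results therefore apply also to the Riemannian Polak–Ribière method of Smith (1994), with the same line searches.

We use the constants
$$\varphi=\tfrac12(1+\sqrt5),\qquad \ell_\star=2\operatorname{arccosh}(\varphi^2)=3.2338\ldots,$$
and $\kappa$ denotes a positive number unless stated otherwise. Three results are proved under the conditions (1.1).

Firstly, the algorithm terminates if $K\ge0$ on $\mathcal S$ and the step-lengths are bounded. The last condition is automatic in the plane, and it is not needed if $K>0$ on $\mathcal S$. The algorithm also terminates if $K\ge-\kappa^2$ on $\mathcal S$ and no geodesic arc in $\mathcal S$ is longer than $\kappa^{-1}\log(1+\sqrt2)$ (Theorem 4.3).

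Secondly, suppose that $M$ contains an embedded geodesic arc of length greater than $\ell_\star/\kappa$ on which $K\le-\kappa^2$. Then the algorithm fails for some $F\in C^\infty(M)$, some $\varepsilon>0$, and an open set of pairs $(p_1,B_1)$. On the hyperbolic plane of curvature $-1$, we can make all the level sets convex, make every step a global minimizer along its geodesic, and bring the diameter of $\mathcal S$ arbitrarily close to $\ell_\star$ (Theorem 5.3).

Thirdly, this constant is sharp for functions with convex level sets. For them the algorithm terminates if $M$ is simply connected, $-\kappa^2\le K\le0$ and $\kappa\operatorname{diam}\mathcal S\le\ell_\star$ (Theorem 4.5).

The global convergence theorems that we know for these methods on manifolds assume a form of convexity (Ring and Wirth, 2012; Huang, Gallivan and Absil, 2015), or they safeguard the update (Huang, Absil and Gallivan, 2018; Sato, 2022). Negative curvature is known to obstruct acceleration (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022), but those results concern rates of convergence for convex functions.

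Several ideas below come from Powell (2000). They are the reduction (1.2), the angle identity (2.1), the comparison of angles between successive reversals of direction, and attention to the point where a search line meets the limiting line. His argument is replaced by a passage to a linear model, which is the subject of Section 2. Section 3 restricts the motion in that model, and Section 4 derives the termination theorems. The counter-examples are in Section 5, and some open questions are in Section 6.

## 2. The limiting form of the path

In Sections 2–4 we suppose that the algorithm does not terminate. Thus $\varepsilon<\|g_k\|\le\Gamma$ for every $k$, where $\Gamma=\max_{\mathcal S}\|\nabla F\|$. The values $F(p_k)$ decrease strictly to a limit $F_\star$, so $F>F_\star$ at every point of every step. Let $\theta_k$ be the angle between $d_k$ and $-g_k$.

**Lemma 2.1.** We have $\cos\theta_k\to0$ and
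$$\cos\theta_{k+1}=\cos\theta_k\,\|g_k\|/\|v_k\|. \tag{2.1}$$

**Proof.** The derivative of $F$ along a unit-speed geodesic in $\mathcal S$ has a modulus of continuity that is independent of the geodesic. On the $k$-th step it changes from $-\|g_k\|\cos\theta_k$ to zero and is never positive. Hence $\cos\theta_k\ge\delta>0$ forces a reduction in $F$ of at least a positive amount that depends only on $\delta$. This can happen only finitely often.

By (1.2), a rotation through a right angle takes the lines spanned by $P_kd_k$ and $v_k$ to those spanned by $g_{k+1}$ and $d_{k+1}$. Therefore $\cos\theta_{k+1}=\langle v_k,P_kd_k\rangle/\|v_k\|$, which is (2.1). □

We recall some standard facts. Let $\omega:\mathbb R\to M$ be a unit-speed geodesic with parallel unit normal $N$. The map $(x,y)\mapsto\exp_{\omega(x)}yN(x)$ is a local diffeomorphism near the $x$-axis. We pull back $F$ and the metric by this map, so self-intersections of $\omega$ do not matter.

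Over any compact interval, a geodesic close to $\omega$ is a graph $y=Y(x)$. If the initial data of $Y/\rho$ converge as $\rho\to0$, then $Y/\rho$ converges in $C^1$ on compact intervals to a *Jacobi field*, meaning a solution of
$$J''(x)+K(\omega(x))J(x)=0 .$$
Let $U_t$ be the Jacobi field with $U_t(t)=0$ and $U_t'(t)=1$. Constancy of the Wronskian gives $U_t(x)=-U_x(t)$.

Finally, if $F\circ\omega=F_\star$ on an interval $I$, then there is a continuous function $\gamma$ on $I$ such that
$$\nabla F(\omega(x))=\gamma(x)N(x),\qquad F(x,y)=F_\star+y\,[\gamma(x)+o(1)]\quad(y\to0). \tag{2.2}$$

**Lemma 2.2.** If $K>0$ on $\mathcal S$, then the step-lengths are bounded.

**Proof.** Otherwise a subsequence of the steps converges to a geodesic $\omega$ with $F\circ\omega=F_\star$ on $[0,\infty)$. The corresponding functions $Y$ are not identically zero. After division by $|Y(0)|+|Y'(0)|$, a further subsequence converges to a nonzero Jacobi field. This field changes sign at some $x>0$, because $K\ge\min_{\mathcal S}K>0$. Hence some step contains a point where $F=F_\star$, which is impossible. □

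From now on the step-lengths are assumed to be bounded. Given numbers $t_j$ with $t_{j+1}\ne t_j$, we call the closed interval between $t_j$ and $t_{j+1}$ *segment $j$*. We put $\sigma_j=\operatorname{sign}(t_{j+1}-t_j)$, and say that the segment goes right or left according as $\sigma_j=1$ or $-1$.

**Lemma 2.3.** There exist a geodesic $\omega$, a number $\lambda\ge0$, and, for $j\ge0$, numbers $t_j\neq t_{j+1}$, numbers $0<\psi_j\le1$ and Jacobi fields $J_j$, with the following properties. Here $I$ is the smallest closed interval that contains every $t_j$, and $\gamma_j=\gamma(t_j)$.

(a) $F\circ\omega=F_\star$ and $\gamma>0$ on $I$, and $\varepsilon\le\gamma_j\le\Gamma$.

(b) $\gamma_{j+1}\ne\gamma_j$ and $\psi_{j+1}=\psi_j\gamma_j/|\gamma_{j+1}-\gamma_j|$. Further, $\sigma_{j+1}=\sigma_j$ if and only if $\gamma_{j+1}>\gamma_j$.

(c) $J_j=J_{j-1}-\lambda\sigma_j\psi_jU_{t_j}$ for $j\ge1$.

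(d) $J_j>0$ on segment $j$, and $\gamma J_j$ does not increase as $x$ moves from $t_j$ to $t_{j+1}$.

**Proof.** By Lemma 2.1, infinitely many $k$ satisfy $\cos\theta_{k+j}\le\cos\theta_k$ for all $j\ge0$. For these $k$, equation (2.1) puts $\cos\theta_{k+j}/\cos\theta_k$ in $[(\varepsilon/2\Gamma)^j,1]$. Passing to a diagonal subsequence, we let this ratio tend to $\psi_j$, and we let $p_{k+j}$, $d_{k+j}$ and $\alpha_{k+j}$ converge, for every $j$. By (2.1), $\|v_{k+j}\|$ has a positive limit. Hence so does $\alpha_{k+j}$, because $\nabla F$ is continuous.

The vector $P_{k+j}d_{k+j}$ is orthogonal to $g_{k+j+1}$, and $d_{k+j+1}$ becomes orthogonal to it in the limit. Therefore all the limiting steps lie on one geodesic $\omega$, the $j$-th of them going from $\omega(t_j)$ to $\omega(t_{j+1})$, with $t_0=0$. Clearly $F\circ\omega=F_\star$ on $I$ and $\varepsilon\le|\gamma_j|\le\Gamma$. We choose $N$ so that $\gamma_0>0$.

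For fixed $j$ and large $k$, step $k+j$ lies on a graph $y=Y_j(x)$. Put
$$\rho_k=\cos\theta_k+|Y_0(0)|+|Y_0'(0)| .$$
Along a further subsequence, $\cos\theta_k/\rho_k\to\lambda$ and $Y_0/\rho_k\to J_0$, where $\lambda$ and $J_0$ are not both zero.

The graphs of $Y_{j-1}$ and $Y_j$ meet at $p_{k+j}$, at an angle whose sine is $\cos\theta_{k+j}$. The new step leaves the old graph on the side of $-g_{k+j}$. By induction, $Y_j/\rho_k$ converges to the field
$$J_j=J_{j-1}-\lambda\sigma_j\operatorname{sign}(\gamma_j)\psi_jU_{t_j}.$$
If $x$ is interior to segment $j$, then (2.2) gives
$$[F(x,Y_j(x))-F_\star]/\rho_k\to\gamma(x)J_j(x).$$
Hence, by Step 3, $\gamma J_j$ is nonnegative and nonincreasing along the segment. In particular, the numbers
$$E_j=\gamma_jJ_j(t_j) \tag{2.3}$$
are nonnegative and nonincreasing.

Suppose that $E_j=0$ for some $j$. Then $\gamma J_j$ and $\gamma J_{j+1}$ vanish on their segments. Since $\gamma$ is nonzero near $t_j$ and $t_{j+1}$, both fields are identically zero. This gives $\lambda=0$ and then $J_0=0$, which has been excluded. Thus every $E_j$ is positive, and neither $\gamma$ nor $J_j$ vanishes on segment $j$. Statements (c) and (d) follow. So does (a), because a finite end of $I$ is in the closure of the set of $t_j$.

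Finally, $v_{k+j}\to(\gamma_{j+1}-\gamma_j)N$, so (2.1) gives the first part of (b). For the second part, write
$$d_{i+1}=\beta P_id_i-\cos\theta_{i+1}\,g_{i+1}/\|g_{i+1}\| .$$
Taking the scalar product with $v_i$ shows that $\beta$ has the sign of $\langle g_{i+1},v_i\rangle$. When $i=k+j$, the latter quantity tends to $\gamma_{j+1}(\gamma_{j+1}-\gamma_j)$. □

The rest of Sections 2–4 concerns this model, which is symmetric under $x\mapsto-x$. A *run* is a maximal sequence of consecutive segments that go in the same direction. Every run is finite, for otherwise the $\gamma_j$ would increase to a limit, and (b) would give $\psi_j\to\infty$. A run from $t_m$ to $t_n$ has $\gamma_m<\dots<\gamma_{n-1}$ and $\gamma_n<\gamma_{n-1}$. We associate with it the numbers
$$r=\frac{\gamma_{n-1}}{\gamma_m},\qquad s=\frac{\gamma_n}{\gamma_{n-1}},\qquad z_j=\frac{\gamma_{n-1}-\gamma_n}{\gamma_j}\quad(m\le j<n),\qquad z_n=0 .$$

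**Lemma 2.4.** Every run satisfies $\psi_j/\psi_n\le z_j-z_{j+1}$ for $m\le j<n$. Moreover,
$$\psi_m/\psi_n=1-s\ \text{ if } n=m+1,\qquad \psi_m/\psi_n\le(r-1)(1-s)\ \text{ if } n>m+1. \tag{2.4}$$

**Proof.** Property (b) gives $\psi_{n-1}/\psi_n=z_{n-1}=1-s$, and $\psi_j/\psi_{j+1}=z_j/z_{j+1}-1$ for $m\le j\le n-2$. Therefore $\psi_{j+1}/\psi_n\le z_{j+1}$ implies $\psi_j/\psi_n\le z_j-z_{j+1}$, and the first statement follows by downward induction. If $n>m+1$, then $z_m-z_{m+1}\le z_m-z_{n-1}=(r-1)(1-s)$. □

## 3. Restrictions on the motion

In this section we allow $\kappa=0$, and we assume
$$K\ge-\kappa^2\ \text{ on }\omega(I),\qquad \Lambda:=\cosh(\kappa|I|)\le\sqrt2 . \tag{3.1}$$
When $\kappa=0$ we take $\Lambda=1$, and $I$ may be unbounded. Let $\operatorname{sh}x$ denote $\sinh\kappa x$ if $\kappa>0$, and $x$ if $\kappa=0$. For points $a<b<c$ of $I$, put
$$\mu=\frac{\operatorname{sh}(c-b)}{\operatorname{sh}(c-a)},\qquad \nu=\frac{\operatorname{sh}(b-a)}{\operatorname{sh}(c-a)} .$$
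The mean value theorem gives
$$1-\nu\le\Lambda\mu,\qquad 1-\mu\le\Lambda\nu . \tag{3.2}$$
If a continuous function $f$ satisfies $f''\le\kappa^2f$ on $[a,c]$ in the sense of distributions, then the maximum principle gives
$$f(b)\ge\mu f(a)+\nu f(c). \tag{3.3}$$
This applies to every Jacobi field that is nonnegative on $[a,c]$. It also applies to the function that equals $J_j$ on each segment $j$ of a run, because by (c) its derivative has only downward jumps.

Take a run that goes right, and let $(a,b,c)=(t_j,t_{n-1},t_n)$ with $m\le j<n-1$. The function just mentioned has the value $E_i/\gamma_i$ at $t_i$. Using $E_j\ge E_{n-1}$ and $s<1$ in (3.3), we obtain
$$\mu\,\gamma_{n-1}/\gamma_j+\nu\,E_n/E_{n-1}\le1. \tag{3.4}$$

The next lemma is the main part of the argument. It states that the point where a search line meets $\omega$ is a barrier to all the later iterates.

**Lemma 3.1.** If segment $i$ goes left, and $t_l<t_i$ for some $l>i$, then $J_i>0$ on $[t_l,t_i]$. The symmetric statement holds for segments that go right.

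**Proof.** Take a counter-example with $l-i$ least. Let $\xi$ be the greatest zero of $J_i$ in $[t_l,t_i]$, and write $U=U_\xi$. Property (d) gives $\xi<t_{i+1}$.

By minimality, $t_j>\xi$ for $i\le j<l$. Also by minimality, $J_j>0$ on $[\xi,t_j]$ whenever $i<j<l$ and segment $j$ goes left. For such $j$ we have $(U/J_j)'=J_j(\xi)/J_j^2>0$. Hence
$$U/J_j\ \text{ is positive and increasing on }(\xi,t_j]. \tag{3.5}$$

Put $m=i+1$, and let $n$ be the least index with $n\ge m$ such that segment $n$ goes left. We have $n<l$ because $t_l<t_m$. Property (c) and $U_t(\xi)=-U(t)$ give
$$0<J_n(\xi)=\lambda\Big(\sum_{j=m}^{n-1}\psi_jU(t_j)-\psi_nU(t_n)\Big). \tag{3.6}$$
Since $U(t_n)>0$, the sum is not empty. Thus there is a run that goes right from $t_m$ to $t_n$.

The interval $[t_{n-1},t_n]$ is covered by the segments $j$ that go left and have $n\le j<l$. On each of them, $\gamma J_j$ is a positive nondecreasing function of $x$. By (3.5), $\gamma U$ is therefore nondecreasing on $[t_{n-1},t_n]$, which gives
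$$U(t_{n-1})\le s\,U(t_n). \tag{3.7}$$

We claim that
$$U(t_j)\le(\Lambda-z_j)\,U(t_n),\qquad m\le j<n. \tag{3.8}$$
For $j=n-1$ this follows from (3.7), as $z_{n-1}=1-s$. For $j<n-1$, apply (3.3) to $U$ at $(t_j,t_{n-1},t_n)$. Together with (3.7) and (3.2), it gives
$$\mu\,U(t_j)\le(s-\nu)\,U(t_n)\le[\Lambda\mu-(1-s)]\,U(t_n).$$
Inequality (3.4) gives $1/\mu\ge\gamma_{n-1}/\gamma_j$, so $(1-s)/\mu\ge z_j$. This proves (3.8).

The factors $\Lambda-z_j$ are positive because $U(t_j)>0$. Hence Lemma 2.4 and (3.8) imply
$$\sum_{j=m}^{n-1}\frac{\psi_jU(t_j)}{\psi_nU(t_n)}\le\sum_{j=m}^{n-1}(z_j-z_{j+1})(\Lambda-z_j)\le\int_0^{z_m}(\Lambda-z)\,dz\le\tfrac12\Lambda^2\le1,$$
which contradicts (3.6). □

The inequalities of the next lemma correspond to expression (4.10) of Powell (2000).

**Lemma 3.2.** The interval $I$ is bounded. Moreover, if $\liminf t_j\le a<b<c\le\limsup t_j$, then
$$\gamma(c)\ge\nu\,\gamma(b),\qquad\gamma(a)\ge\mu\,\gamma(b). \tag{3.9}$$

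**Proof.** If $I$ is unbounded, then $\kappa=0$, and we may assume $\sup t_j=\infty$. When segment $j$ goes right, Lemma 3.1 makes $J_j$ positive on $[t_j,\infty)$. It is therefore concave and nondecreasing there, so by (d) the function $\gamma$ is nonincreasing on the segment.

Finitely many such segments cover any compact interval in the interior of $I$. Hence $\gamma$ is nonincreasing on $I$. Property (b) now shows that every segment that goes left is followed by another one that goes left. Thus some run is infinite, which is impossible.

By symmetry and continuity, it remains to prove the first part of (3.9) when $\liminf t_j<a$ and $c<\limsup t_j$. Choose $i<l$ with $t_i>c$ and $t_l<a$. The interval $[b,c]$ is covered by segments $j$ that go left and have $i\le j<l$. If $x<x'$ are points of $[b,c]$ in such a segment, then $J_j>0$ on $[a,x']$ by Lemma 3.1. Inequality (3.3) therefore gives
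$$J_j(x)\ge J_j(x')\operatorname{sh}(x-a)/\operatorname{sh}(x'-a).$$
Also $\gamma(x)J_j(x)\le\gamma(x')J_j(x')$. It follows that $\gamma(x)\operatorname{sh}(x-a)$ is nondecreasing on $[b,c]$, as required. □

## 4. The termination theorems

We obtain a contradiction from the ratios $\Phi_j=\psi_j/E_j$. Condition (3.1) is assumed in the next two lemmas.

**Lemma 4.1.** We have $\Phi_j\to\infty$.

**Proof.** A run of one segment has $\Phi_m/\Phi_n\le1-s\le1-\varepsilon/\Gamma$. We show that all but finitely many of the other runs have $\Phi_m/\Phi_n\le\frac34$.

By symmetry it is enough to treat runs that go right. Put $(a,b,c)=(t_m,t_{n-1},t_n)$ and $f=E_n/E_{n-1}\le1$. Inequalities (3.4) and (3.2) give
$$\mu(r-1)\le1-\mu-\nu f\le\nu(\Lambda-f)\le\Lambda-f .$$
Hence (2.4) implies
$$\frac{\Phi_m}{\Phi_n}\le(r-1)(1-s)f\le\frac{1-s}{\mu}\,f(\Lambda-f)\le\frac{\Lambda^2}{4}\,\frac{1-s}{\mu}. \tag{4.1}$$

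Suppose that the left hand side exceeds $\frac34$ for infinitely many runs. Since $r\le\Gamma/\varepsilon$, both $r$ and $s$ are bounded away from one for these runs. A subsequence of their triples $(a,b,c)$ therefore converges to three distinct points of $[\liminf t_j,\limsup t_j]$. In the limit, (3.9) and (3.2) give $1-s\le1-\nu\le\Lambda\mu$. Thus the right hand side of (4.1) tends to at most $\Lambda^3/4\le1/\sqrt2<\frac34$, which is a contradiction.

It follows that $\Phi$ tends to infinity at the beginnings of the runs. Within a run, (b) shows that $\gamma_j\psi_j$ increases for $m\le j<n$, so $\Phi_j\ge(\varepsilon/\Gamma)\Phi_m$. □

**Lemma 4.2.** The sequence $\Phi_j$ has a bounded subsequence.

**Proof.** Call segment $j$ *long* if $|\gamma_{j+1}-\gamma_j|\ge\varepsilon^2/2\Gamma$. The ratio $\psi_{j+1}/\psi_j$ is always at least $\varepsilon/\Gamma$, and it exceeds $2\Gamma/\varepsilon$ if segment $j$ is not long. Hence $\psi_{j+2}\ge2\psi_j$ unless segments $j$ and $j+1$ are both long. Since $\psi_j\le1$, both are long for infinitely many $j$.

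The function $\gamma$ is uniformly continuous on the compact interval $I$, so the lengths of the long segments are bounded away from zero. Further, $0<J_j\le E_j/\min_I\gamma$ on segment $j$. The Jacobi fields form a space of dimension two, so there is a constant $C$ such that
$$|J_j|+|J_j'|\le CE_j\quad\text{on every long segment } j .$$

If $\lambda=0$, then every $J_j$ is the nonzero field $J_0$. In this case $E_j$ is bounded away from zero on the long segments, so $\Phi_j$ is bounded on them.

If $\lambda>0$, and segments $j$ and $j+1$ are both long, then (c) gives
$$\lambda\psi_{j+1}=|J_{j+1}'(t_{j+1})-J_j'(t_{j+1})|\le2CE_j .$$
Therefore $\Phi_j\le2C\Gamma/(\lambda\varepsilon)$ for these $j$. □

These two lemmas contradict each other. Recalling Lemma 2.2, the inclusion $\omega(I)\subset\mathcal S$, and the identity $\cosh\log(1+\sqrt2)=\sqrt2$, we have proved our first theorem.

**Theorem 4.3.** Let the algorithm of Section 1 be applied on a complete surface to a function that satisfies (1.1). It terminates after finitely many iterations in each of the following cases.

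(i) $K>0$ on $\mathcal S$.

(ii) $K\ge0$ on $\mathcal S$, and the step-lengths are bounded.

(iii) $K\ge-\kappa^2$ on $\mathcal S$, and every geodesic arc in $\mathcal S$ has length at most $\kappa^{-1}\log(1+\sqrt2)$. □

We now drop condition (3.1) and turn to functions whose level sets are all geodesically convex. Let $M$ be simply connected, with $-\kappa^2\le K\le0$. Geodesics then minimize length, so the step-lengths are bounded and Section 2 applies. Because $\omega(I)$ lies in the interior of $\mathcal S$, we have $|I|<\operatorname{diam}\mathcal S$.

**Lemma 4.4.** Under these assumptions, $\eta=1/\gamma$ is a Jacobi field on $I$.

**Proof.** Since $K\le0$, there is a Jacobi field $J$ that agrees with $\eta$ at both ends of $I$. For small $\tau$ of either sign, take a geodesic with graph $Y=\tau J+o(\tau)$. By (2.2), the value of $F$ on it is $F_\star+\tau\gamma(x)J(x)+o(\tau)$ at each $x\in I$. At both ends this is $F_\star+\tau+o(\tau)$. Convexity of the level sets gives $\tau\gamma(x)J(x)\le\tau+o(\tau)$. Using both signs of $\tau$, we find $\gamma J=1$. □

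**Theorem 4.5.** Let $M$ be complete and simply connected, with $-\kappa^2\le K\le0$. Let $F$ satisfy (1.1) and have geodesically convex level sets. If $\kappa\operatorname{diam}\mathcal S\le\ell_\star$, then the algorithm terminates.

**Proof.** Suppose that it does not. The function $\eta$ of Lemma 4.4 is convex, and we let $x_0$ minimize it on $I$. Only ratios of its values will matter, so we scale it to have $\eta(x_0)=1$.

The value of $\eta$ increases across the last segment of a run. Hence runs that go right end to the right of $x_0$, and runs that go left end to its left. Thus $x_0$ is interior to $I$, and $\eta''\le\kappa^2\eta$ gives $\eta(x)\le\cosh\kappa(x-x_0)$. By symmetry we assume that $x_0$ is in the right half of $I$. We fix $\ell$ with $\max\{3,\kappa|I|\}\le\ell<\ell_\star$.

If $\eta$ has the values $e'$ and $e''$ at the beginning and end of a run, then (2.4) and $\eta\ge1$ give
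$$\psi_m/\psi_n\le\max\{(e'-1)(e''-1),\ e''-e'\}/e'' . \tag{4.2}$$
Consider a run that goes right and the run that follows it. Let $e=\cosh w$, with $w>0$, be the value of $\eta$ where they meet. Then $w\le\kappa(\max I-x_0)\le\ell/2$. Consequently all the values of $\eta$ on $I$ are at most $P=\cosh(\ell-w)$, and $P>2$.

The right hand side of (4.2) is at most $(P-1)(e-1)/e$ for the first run. For the second run it is at most $\max\{(e-1)(P-1),\,P-e\}/P$. Their product is therefore at most the greater of
$$Q_1=\frac{(P-1)^2(e-1)^2}{Pe},\qquad Q_2=\frac{(P-1)(e-1)(P-e)}{Pe}.$$
Put $C=\cosh\frac12\ell$ and $D=\cosh(\frac12\ell-w)\in[1,C]$. The addition formulae give
$$(P-1)(e-1)=(C-D)^2,\qquad Pe=C^2+D^2-1,\qquad P-e=2\sqrt{(C^2-1)(D^2-1)} .$$
Hence $Q_1\le(C-1)^4/C^2$, which is less than one because $C<\varphi^2$.

The number $Q_2$ increases with $P$, so when bounding it we may replace $\ell$ by $\ell_\star$. Then $C=\varphi^2$ and
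$$Q_2\le\frac{4.84\,q(D)}{5.85+D^2},\qquad q(D)=(C-D)^2\sqrt{D^2-1}.$$
On $[1,C]$, the function $q$ increases up to $D_0=\frac16(C+\sqrt{C^2+24})=1.362\ldots$ and decreases afterwards. Also $q(1.2)<1.34$ and $q(D_0)<1.46$. Thus $Q_2\le4.84\times1.34/6.85$ if $D\le1.2$, and $Q_2\le4.84\times1.46/7.29$ if $D\ge1.2$. Both bounds are less than $0.97$.

It follows that $\psi$ is multiplied by at least a fixed factor greater than one over every such pair of runs. This contradicts $\psi_j\le1$. □

## 5. Failure when the curvature is negative

The previous proof suggests that the critical motion is a cycle of four steps across a valley of a Jacobi field. We construct such a cycle and make it attracting. As in Powell (1984), the iterates approach a line segment on which $F$ is constant.

Let $\omega:[-L,L]\to M$ be an embedded unit-speed geodesic arc, with $K\le-\kappa^2$ on it and $2\kappa L>\ell_\star$. Let $\eta$ be a Jacobi field with $\eta(-L)=\eta(L)>0$. It is positive and strictly convex, and the maximum principle gives
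$$\eta(0)\le\eta(L)/\cosh\kappa L<\eta(L)/\varphi^2 .$$
We can therefore choose $-L<a<b'<b<c<L$ such that
$$\eta(a)=\eta(c)=\varphi^2\eta(b)=\varphi^2\eta(b'),\qquad \eta'(a)<0<\eta'(c).$$
Let $Z$ be a smooth function on $[-L,L]$ with $Z'>0$ and
$$Z(a)=-\varphi,\qquad Z(b')=-1,\qquad Z(b)=1,\qquad Z(c)=\varphi .$$
Its derivatives at these four points can be any positive numbers. Define the map
$$T(\zeta_0,\zeta_1)=\Big(\zeta_1,\ \zeta_1+(\zeta_1-\zeta_0)\frac{\rho^2}{1-\rho}\Big),\qquad \rho=\frac{\eta(Z^{-1}(\zeta_1))}{\eta(Z^{-1}(\zeta_0))}. \tag{5.1}$$
With $\rho$ in place of $\rho^2$, this would be the secant method for finding a zero of $\eta\circ Z^{-1}$. Garijo and Jarque (2019) found attracting cycles of period four for that method, and the golden ratio occurs in their construction too.

**Lemma 5.1.** The function $Z$ can be chosen so that
$$(-\varphi,1)\mapsto(1,\varphi)\mapsto(\varphi,-1)\mapsto(-1,-\varphi)\mapsto(-\varphi,1)$$
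is a cycle of $T$ at which the Jacobian of $T^4$ has spectral radius less than one.

**Proof.** The values of $\rho$ at these points are alternately $\varphi^{-2}$ and $\varphi^2$. Thus $R=\rho^2/(1-\rho)$ is alternately $\varphi^{-3}$ and $-\varphi^3$, which verifies the cycle. The quantity $R_1=\rho R'/R=2+\rho/(1-\rho)$ is alternately $\varphi^2$ and $\varphi^{-2}$.

Let $u$ be the derivative of $\log\eta\circ Z^{-1}$, and let $\zeta_2$ be the second component of (5.1). Then
$$\frac{\partial\zeta_2}{\partial\zeta_0}=-R-(\zeta_2-\zeta_1)R_1u(\zeta_0),\qquad \frac{\partial\zeta_2}{\partial\zeta_1}=1+R+(\zeta_2-\zeta_1)R_1u(\zeta_1).$$
We choose $Z'(a)$ and $Z'(c)$ so that $u(\pm\varphi)=\pm\varphi^{-4}$, and we let $Z'(b')$ and $Z'(b)$ be large. In the limit we have $u(\pm1)=0$, and the four Jacobians are alternately
$$\begin{pmatrix}0&1\\0&2/\varphi\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1\\\varphi^3&-2\varphi-\varphi^{-4}\end{pmatrix}.$$
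Their product has the eigenvalues $0$ and $\varphi^3-4-2\varphi^{-5}=\varphi^{-6}$. The lemma follows by continuity. □

We now use coordinates that are adapted to $\eta$. Draw a short curve through $\omega(0)$ at right angles to $\omega$, and consider the unit-speed geodesics orthogonal to it. The speed and geodesic curvature of the curve can be chosen so that the variation field of this family is $\eta N$. Because $\eta>0$ and the arc is embedded, we obtain coordinates near the arc. By Gauss's lemma, the metric has the form
$$dx^2+G(x,y)^2dy^2,\qquad G(x,0)=\eta(x).$$

**Lemma 5.2.** Let $h'=Z/\eta^2$. Suppose that, near the arc,
$$F(x,y)=y+y^2H(x,y), \tag{5.2}$$
where $H$ is smooth and $H(x,0)=h(x)$. Then there are $\varepsilon>0$ and a nonempty open set of pairs $(p_1,B_1)$ for which the algorithm does not terminate. The iterates tend cyclically to $\omega(a)$, $\omega(b)$, $\omega(c)$ and $\omega(b')$, and the gradient norms tend to the corresponding values of $1/\eta$.

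**Proof.** Let the current point be $(x,y)$, where $y$ is small and positive. Parametrize the search line by arc length $t$, with $x$ increasing. Describe its direction at the current point by the number $\zeta$ such that $G^2\,dy/dt=-y^2\zeta$. We assume that $W=(Z(x),\zeta)$ is in a small fixed neighbourhood of the cycle of Lemma 5.1. All the error terms below are uniform in that neighbourhood.

Along a geodesic, the quantity $\varpi=G^2\,dy/dt$ satisfies $d\varpi/dt=\varpi^2G_y/G^3$. Hence, throughout $[-L,L]$, the search line has $\varpi=-y^2\zeta+O(y^4)$, and its second coordinate is $y+O(y^2)$. At its point with first coordinate $\hat x$, equation (5.2) therefore gives
$$dF/dt=y^2\,\eta(\hat x)^{-2}\,[Z(\hat x)-\zeta+O(y)] .$$
Thus the descent direction points towards $Z^{-1}(\zeta)$, and Step 3 can be carried out. Every point $(x_+,y_+)$ that it allows satisfies
$$Z(x_+)=\zeta+O(y),\qquad y_+=y+O(y^2). \tag{5.3}$$
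The reduction in $F$ is at least a positive constant times $y^2$.

At the current point, the search line makes the angle $-y^2\zeta/\eta(x)+O(y^3)$ with the $x$-direction. The level curve of $F$ makes the angle $-y^2Z(x)/\eta(x)+O(y^3)$. The signed angle from the level curve to the search line is therefore
$$\delta=-y^2\,[\zeta-Z(x)]/\eta(x)+O(y^3). \tag{5.4}$$

In the parallel frame formed by the tangent and normal of the search line, the old gradient is $\|g\|(\sin\delta,\cos\delta)$ and the new one is $\|g_+\|(0,1)$. The new search line is orthogonal to their difference, so its angle $\delta_+$ satisfies
$$\tan\delta_+=\frac{\|g\|\sin\delta}{\|g_+\|-\|g\|\cos\delta}.$$
We substitute $\|g\|=1/\eta(x)+O(y)$ and equation (5.4), together with their counterparts at the new point. Putting $\rho=\eta(x_+)/\eta(x)$, we find
$$\zeta_+-Z(x_+)=[\zeta-Z(x)]\,\frac{\rho^2}{1-\rho}+O(y).$$
In view of (5.3), one iteration has the form
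$$W_+=T(W)+O(y). \tag{5.5}$$

By Lemma 5.1, $T^4$ is a contraction, in a suitable norm, on a small closed ball about $(-\varphi,1)$. Start with $W_1$ in the interior of this ball and with $y_1>0$ sufficiently small. These are open conditions on $(p_1,B_1)$. They can be met because every descent direction is obtained from some $B_1$.

We argue by induction. The numbers $y_k$ remain positive by (5.3). They remain below $2y_1$ because $F=y+O(y^2)$ decreases. Equation (5.5) then keeps $W_{4i+1}$ in the ball for every $i$, and $\|g_k\|$ stays above a fixed positive number.

Since $F(p_k)>0$, the reductions in $F$ give $\sum y_k^2<\infty$. Hence $y_k\to0$, and (5.5) shows that $W_{4i+1}\to(-\varphi,1)$. □

**Theorem 5.3.** Let the complete surface $M$ contain an embedded geodesic arc of length greater than $\ell_\star/\kappa$ on which $K\le-\kappa^2$. Then there are a function $F\in C^\infty(M)$ with compact level sets, a tolerance $\varepsilon>0$, and a nonempty open set of pairs $(p_1,B_1)$, for which the algorithm does not terminate.

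If $M$ is the hyperbolic plane of curvature $-1$, and $\ell>\ell_\star$, then we can also arrange that all the level sets are geodesically convex, that $\operatorname{diam}\mathcal S\le\ell$, and that every step reaches a global minimizer of $F$ on its geodesic.

**Proof.** For the first statement, use a cut-off function to join $y+y^2h(x)$, near the arc, to a smooth positive function with compact level sets. Then apply Lemma 5.2.

For the second statement, we use the Klein model $X^2+Y^2<1$, in which geodesics are straight lines. The substitution
$$X=\tanh x/\cosh y,\qquad Y=\tanh y$$
puts the metric in the form $dx^2+\cosh^2x\,dy^2$. We take $\eta=\cosh x$ and $\ell_\star<2L<\ell$.

Define $\tilde h$ by $\tilde h(\tanh x)=h(x)$. Then $\tilde h'(\tanh x)=Z(x)$, so $\tilde h''>0$. Extend $\tilde h$ smoothly to $[-1,1]$, keeping $\tilde h''>0$. Add a constant to $h$ and $\tilde h$ that is so large that $\tilde h\,\tilde h''>2\tilde h'^2$. The function $Y^2\tilde h(X)$ is now convex, because its Hessian has a nonnegative diagonal and the determinant $2Y^2(\tilde h\,\tilde h''-2\tilde h'^2)$.

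Choose radii with $\tanh L<r_1<r_2=\tanh\frac12\ell$. Let $V$ be a smooth convex nondecreasing function on $[0,1)$ that vanishes on $[0,r_1^2]$, exceeds $2$ at $r_2^2$, and tends to infinity at $1$. Put
$$F=Y+Y^2\,\tilde h(X)+V(X^2+Y^2).$$
This function has the form (5.2) near the arc, so Lemma 5.2 applies.

It is a convex function of $(X,Y)$ that tends to infinity at the boundary of the disc. Its level sets are therefore compact and geodesically convex, and every stationary point along a geodesic is a global minimizer there. Finally, $F>1$ when $X^2+Y^2\ge r_2^2$, while $F(p_1)<1$. Hence $\mathcal S$ lies in a hyperbolic disc of radius $\frac12\ell$. □

## 6. Some remaining questions

Theorems 4.3 and 5.3 show that, among the complete simply connected surfaces of constant curvature, Powell's theorem holds precisely for the plane and the spheres. On the hyperbolic plane, Theorems 4.5 and 5.3 give the critical diameter $\ell_\star$ for functions with convex level sets. For general $C^1$ functions we have only placed the critical diameter between $\log(1+\sqrt2)=0.8813\ldots$ and $\ell_\star$. The difficulty is that Lemma 4.4 is no longer available, and we do not know whether $\ell_\star$ is still the answer.

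The starting data in Section 5 make $d_1$ nearly orthogonal to $g_1$, so those examples do not cover the choice of the identity for $B_1$. We have also not decided whether the bound on the step-lengths can be removed from case (ii) of Theorem 4.3. Finally, the recurrence (2.1) depends on parallel transport. Cheaper transports change this recurrence, and it would be interesting to know whether one of them can cause failure even on the sphere.
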